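# The best approximation of a density support by a random polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent observations in $\mathbb R^d$ whose density is comparable to a power $\alpha\ge0$ of the distance to the $\mathcal C^2$ boundary of its compact support $S$. Aaron estimated $S$ by unions of simplices spanned by the observations, with Hausdorff error $O((\ln n/n)^{2/(d+1+2\alpha)})$. We determine, up to constant factors, the smallest error of any such union near a boundary point with nonzero principal curvatures, when the simplices may be chosen with knowledge of $S$. At a convex point Aaron's rate is the best possible. At any other such point it can be improved by a power of $n$, which depends on the number of curvatures of each sign. For a sharp boundary in $\mathbb R^3$ the exponents are $1/2$, $14/15$ and $3/2$ at convex, saddle and concave points. In that case, for a boundary which is locally a graph of known Hölder smoothness $s\ge2$, polyhedral estimators can attain the usual rate $(\ln n/n)^{s/(s+2)}$ near a saddle point if and only if $s\le28$.

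*Keywords:* support estimation, random polyhedron, Hausdorff distance, lower bound, principal curvatures.

## 1. Introduction

Consider independent observations $\mathcal X_n=\{X_1,\dots,X_n\}$ from a density $f$ on $\mathbb R^d$, $d\ge2$, with support $S$. If $f$ is uniform on a smooth convex body of positive curvature, the convex hull of $\mathcal X_n$ misses a volume of order $n^{-2/(d+1)}$ [6], and its Hausdorff error has order $(\ln n/n)^{2/(d+1)}$ [5]. For nonconvex supports, Aaron [2] proposed three substitutes: a restricted Delaunay polyhedron, a union of local convex hulls (see also [3]) and a Rips polyhedron. When $f$ is bounded below by a multiple of the power $\alpha$ of the distance to $\partial S$, the bound obtained in [2] for suitable radii is $(\ln n/n)^{2/(d+1+2\alpha)}$.

Minimax lower bounds, such as those of [1, 8, 11], explain this rate by the worst member of a class of $\mathcal C^2$ supports. They do not say what a polyhedron can achieve for a given, possibly much smoother, support, for which other estimators are faster [8, 11]. The last paragraph of [2] suggests passing to polynomial boundaries to do better. We ask how much can be gained while keeping the feature common to the three estimators.

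**Definition 1** (Random polyhedron). A *sample simplex* is the convex hull of at most $d+1$ observations. A *random polyhedron* is a nonempty union of sample simplices, which may overlap. We write $\mathcal P_n$ for the family of all random polyhedra.

**Definition 2** (Inscribed polyhedron). $I_n$ is the union of the sample simplices contained in $S$.

By Carathéodory's theorem the estimators of [2] are unions of sample simplices. The set $I_n$ is the convex hull when $S$ is convex. In general it depends on $S$, so it is not an estimator.

We find the exact order of the smallest local Hausdorff error in $\mathcal P_n$, in every dimension and for every $\alpha$, wherever the principal curvatures are nonzero. This order is attained by $I_n$. We then deduce which rates an actual estimator with values in $\mathcal P_n$ can reach.

At convex points the answer comes from the classical empty-cap argument [5, 6]. At completely concave points it agrees with the approximation of a convex body by about $n^d$ independent hyperplanes, studied by Hug and Schneider [9], although our hyperplanes are dependent. We know of no earlier result on the best error in $\mathcal P_n$ at nonconvex points. There is a contrast with the triangulation of quadratic surfaces by a given number of triangles, where the sign of the curvature changes only a constant (Pottmann et al. [13]; Atariah, Rote and Wintraecken [4]).

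Section 2 fixes the notation and the hypotheses, Section 3 states the results, and Section 4 contains the proofs.

## 2. Notations, definitions and hypotheses

### 2.1. Notations and definitions

We write $A\asymp B$ when $A/B$ is bounded between two positive constants, and "e.a.s." for "almost surely, for all large $n$". For an open set $W$, the local Hausdorff error is
$$d_W(A,B)=\max\Big\{\sup_{x\in A\cap W}\operatorname{dist}(x,B),\ \sup_{x\in B\cap W}\operatorname{dist}(x,A)\Big\}.$$
It is at most the Hausdorff distance $d_H(A,B)$.

**Definition 3** (Signature). Near $x\in\partial S$, write $S$ as the region below the graph of a function over the tangent hyperplane. The point $x$ has *signature* $(p,q)$, with $p+q=d-1$, if the Hessian of this function at $x$ has $p$ positive and $q$ negative eigenvalues. A *window of signature* $(p,q)$ is a bounded open set $W$ meeting $\partial S$ such that every point of $\partial S\cap\overline W$ has signature $(p,q)$.

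Thus $p$ counts the concave directions and $q$ the convex ones. Every point with nonzero principal curvatures lies in a window.

If $p=0$, put $\nu=(d+1+2\alpha)/2$ and $\gamma=1/\nu$. If $p\ge1$, put $a=\alpha$ for $p=1$ and $a=0$ for $p\ge2$, and define
$$\kappa_1=\frac{2q+2}{q+2},\qquad \kappa_2=\frac{q+2+2a}{q+1},\qquad \kappa=\min(\kappa_1,\kappa_2),$$
$$\nu=\frac{p+\kappa(q+2)}2,\qquad \gamma=\frac{2(p+\kappa)}{p+\kappa(q+2)}.$$
The equality $\kappa_1=\kappa_2$ holds only if $p=1$, $q\ge2$ and $\alpha=(q^2-2)/(2q+4)$. We call this the *critical case*, and set
$$\varepsilon_n=\begin{cases}n^{-\gamma}&\text{in the critical case,}\\ n^{-\gamma}(\ln n)^{1/\nu}&\text{otherwise.}\end{cases}$$

### 2.2. Hypotheses

We assume throughout:

**(H)** $S\subset\mathbb R^d$ is a compact $d$-dimensional manifold with $\mathcal C^2$ boundary, and there are $\alpha\ge0$ and $f_0,f_1>0$ such that
$$f_0\operatorname{dist}(x,\partial S)^\alpha\le f(x)\le f_1\operatorname{dist}(x,\partial S)^\alpha\qquad(x\in S).$$

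The first inequality is the hypothesis of [2]. The second makes $\alpha$ the true decay exponent, and is needed only for the lower bounds.

## 3. Properties of the best random polyhedron

### 3.1. About the Hausdorff distance

**Theorem 1.** *Assume (H) and let $W$ be a window of signature $(p,q)$. There are $c,C>0$ such that, e.a.s.:*

*(a) $d_W(I_n,S)\le C\varepsilon_n$ and $d_W(\partial I_n,\partial S)\le C\varepsilon_n$;*

*(b) every $P\in\mathcal P_n$ satisfies $d_W(P,S)\ge c\,\varepsilon_n$.*

For $\alpha=0$ the first values of $\gamma$ are as follows.

| | $p=0$ | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|---|
| $d=2$ | $2/3$ | $4/3$ | | | |
| $d=3$ | $1/2$ | $14/15$ | $3/2$ | | |
| $d=4$ | $2/5$ | $14/19$ | $10/9$ | $8/5$ | |
| $d=5$ | $1/3$ | $18/29$ | $10/11$ | $26/21$ | $5/3$ |

For $p\ge1$ we have $2/(q+2)<\gamma<2$, so one concave direction already improves the rate of [2] by a power of $n$. If moreover $p\ge2$ or $q\le1$, the rate does not depend on $\alpha$. For example, at a saddle point in $\mathbb R^3$ it is $n^{-14/15}(\ln n)^{2/5}$ for every $\alpha$.

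The simplices responsible for the gain have diameter of order one and a $p$-dimensional face almost tangent to $\partial S$. When $\kappa_1<\kappa_2$, the near-contact occurs well inside this face. When $\kappa_2<\kappa_1$, it occurs polynomially close to the boundary of the face.

A point of $S$ farthest from the origin has signature $(0,d-1)$. Hence the global rate of [2] cannot be improved within $\mathcal P_n$, however smooth $S$ is.

**Corollary 1.** *Under (H) there is $c>0$ such that, e.a.s., $d_H(P,S)\ge c(\ln n/n)^{2/(d+1+2\alpha)}$ for all $P\in\mathcal P_n$.*

### 3.2. About the missed volume

The same estimates extend the classical volume rate of the convex hull to every signature.

**Theorem 2.** *Assume (H) and let $W$ be a window of signature $(p,q)$. Then*
$$\mathbb E\operatorname{vol}\big((S\setminus I_n)\cap W\big)\asymp\bar\varepsilon_n:=\varepsilon_n(\ln n)^{-1/\nu}.$$
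*Outside the critical case, $\bar\varepsilon_n=n^{-\gamma}$.*

### 3.3. About estimators

Let $\Sigma(s,L)$ be the ball of radius $L$ in the Hölder space of order $s$ on $[-2,2]^{d-1}$, and put
$$\delta_n=(\ln n/n)^{s/(s(1+\alpha)+d-1)}.$$
For $\alpha=0$ this is the usual rate for a boundary of smoothness $s$ [11].

**Theorem 3.** *Assume (H). Suppose that in $(-2,2)^d$ the set $S$ is the region below the graph of some $g\in\Sigma(s,L)$, with $s\ge2$ and $|g|\le1/2$. There is an estimator $\widehat P_n\in\mathcal P_n$, depending only on $\mathcal X_n$ and $(s,L,\alpha,f_0)$, such that for every window $W\subset[-1,1]^d$ of signature $(p,q)$ and some constant $C$,*
$$d_W(\widehat P_n,S)\le C\max(\varepsilon_n,\delta_n)\quad\text{e.a.s.}$$

Together with Theorem 1(b), this shows that an estimator with values in $\mathcal P_n$ can attain the rate $\delta_n$ in $W$ if and only if $\varepsilon_n=O(\delta_n)$. Take $d=3$ and $\alpha=0$. At convex points the condition forces $s=2$, and at concave points it always holds. At saddle points it reads $s/(s+2)\le14/15$, that is, $s\le28$.

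## 4. Proofs

Section 4.1 gives the geometric arguments. It uses three general facts on Poisson processes, Lemmas 5, 6 and 7, which are collected in Section 4.2.

### 4.1. Proof of the theorems

#### 4.1.1. Coordinates and scales

An affine change of coordinates preserves simplices and changes distances and densities by bounded factors. Put the origin at a point of $\partial S\cap\overline W$ and write $x=(y,z)$, with $y=(u,v)\in\mathbb R^p\times\mathbb R^q$. Rescale the principal axes, then apply $(y,z)\mapsto(\lambda y,\lambda^2z)$ with $\lambda$ large. We may thus assume that, with $R=100d$, the set $S$ coincides with $\{z\le g(y)\}$ in the cylinder $\{|y|\le R,\ |z|\le4R^2\}$, where
$$g(0)=0,\qquad\nabla g(0)=0,\qquad\|D^2g-\operatorname{diag}(4I_p,-4I_q)\|\le1/d.\tag{1}$$
For the lower bounds we take the origin in $W$, and may assume that the cylinder lies in $W$. Put $\operatorname{dep}(x)=g(y)-z$.

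For $o=(y_0,z_0)$ with $|o|\le1/10$, the *frame of $o$* is the volume-preserving coordinate system
$$\big(y-y_0,\ z-z_0-\nabla g(y_0)\cdot(y-y_0)\big).$$
If $x=(u,v,z)$ in this frame and $|x|\le10d$, Taylor's formula gives
$$|u|^2-3|v|^2-z\ \le\ \operatorname{dep}(x)-\operatorname{dep}(o)\ \le\ 3|u|^2-|v|^2-z.\tag{2}$$
Such a point lies in $S$ if and only if $\operatorname{dep}(x)\ge0$, and then $f(x)\asymp\operatorname{dep}(x)^\alpha$.

From now on $n$ is large and
$$n^{-\gamma}(\ln n)^{-2}\le\varepsilon\le n^{-\gamma}(\ln n)^2 .$$
Constants $c,C$ do not depend on $n$, $\varepsilon$, $o$ or the scale $\beta$ below.

If $p=0$, put $\Lambda=n\varepsilon^\nu$. If $p\ge1$, put
$$N=n\sqrt\varepsilon,\qquad\beta_*=\big(n\varepsilon^{(q+2)/2}\big)^{1/(q+1)},\qquad\theta_\beta=(\beta^{q+1}/n)^{1/(q+2)},$$
$$\Lambda_\beta=N^p\,n\,\beta^{1+2a}\,\varepsilon^{q+1}\theta_\beta^{-q},\qquad\Lambda=\sum_\beta\Lambda_\beta,$$
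where the sum runs over the powers of two in $[\beta_*,1]$. Since $2/(q+2)<\gamma<2$, we have $N\ge n^c$ and $\sqrt\varepsilon\le\beta_*\le n^{-c}$. For $\beta\ge\beta_*$,
$$\theta_\beta\ge\sqrt\varepsilon,\qquad\theta_\beta/\beta=(n\beta)^{-1/(q+2)}\le N^{-1/(q+2)}\to0.\tag{3}$$
As a function of $\beta$, $\Lambda_\beta$ is a multiple of a fixed power, with
$$\Lambda_1=N^p\big(n\varepsilon^{(q+2)/2}\big)^{\kappa_1},\qquad\Lambda_{\beta_*}=N^p\big(n\varepsilon^{(q+2)/2}\big)^{\kappa_2}.$$
So $\Lambda$ is comparable to the larger of these two values, except in the critical case, where it has $\asymp\ln n$ equal terms. In every case, including $p=0$,
$$\Lambda\asymp(\varepsilon/\varepsilon_n)^\nu\ln n=(\varepsilon/\bar\varepsilon_n)^\nu.\tag{4}$$

Finally, we couple the sample with Poisson processes $\Pi^-$ and $\Pi^+$ of intensities $nf/2$ and $2nf$, so that $\Pi^-\subset\mathcal X_n\subset\Pi^+$ except with probability $Ce^{-cn}$.

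#### 4.1.2. First part: covering a point

Set $M=1200$ and $C_1=2M+13$.

**Lemma 1.** *If $|o|\le1/10$ and $\operatorname{dep}(o)\ge C_1\varepsilon$, then $I_n$ contains the ball of centre $o$ and radius $n^{-5}$ with probability at least $1-Ce^{-c\Lambda}$.*

*Proof.* We work in the frame of $o$.

Suppose first that $p=0$. By (2), the unit ball of the coordinates $(v/\sqrt\varepsilon,z/\varepsilon)$ consists of points of depth at least $\varepsilon$. Inside it, fix $d+1$ small balls around the vertices of a simplex centred at the origin. Each has probability at least $c\varepsilon^\nu$, and it suffices that each contain an observation.

Now let $p\ge1$. By (2), the set
$$\Omega=\{|x|\le10d:\ z\le C_1\varepsilon+|u|^2/2-3|v|^2\}$$
lies in $S$, and $f\ge c|u|^{2\alpha}$ on it. By thinning, $\Pi^-$ contains $d+1$ independent Poisson processes of intensity $cn|u|^{2\alpha}\mathbf 1_\Omega$. In this proof, "mass" refers to this intensity and its products.

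*The configurations.* Choose affinely independent $\omega_0,\dots,\omega_q$ in the unit ball of $\mathbb R^q$ with sum zero. Let $B_j$ and $B_*$ be the open balls of radius $\delta$ in $\mathbb R^{q+1}$ centred at $(\omega_j,1)$ and $(0,1)$. Fix $\delta\le1/(10d)$ so small that any $b_j\in B_j$ and $b_*\in B_*$ satisfy
$$|\det(b_0,\dots,b_q)|\ge c,\qquad b_*=\sum_j\mu_jb_j\quad\text{with}\quad\tfrac1{2(q+1)}\le\mu_j\le\tfrac2{q+1}.\tag{5}$$

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. Take points $x_i=(u_i,v_i,z_i)$, $1\le i\le p$, with
$$|u_i-e_i|<\delta,\qquad|v_i|<\delta,\qquad|z_i|<\delta\sqrt\varepsilon.\tag{6}$$
They define linear coordinates $(t,r)$, with $r=(r_v,r_z)\in\mathbb R^q\times\mathbb R$, by
$$x=\sum_{i=1}^pt_ix_i+(0,r).$$
The Jacobian is $\asymp1$. For a power of two $\beta\in[\beta_*,1]$, write $\theta=\theta_\beta$ and $T(\omega,\zeta)=(\theta\omega,-M\theta^2\zeta)$. Let $\mathcal H_\beta$ be the set of tuples $(x_0,\dots,x_p,\xi_0,\dots,\xi_q)$ satisfying (6) and
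$$\begin{aligned}-t(x_0)&\in(5,6)^{p-1}\times(5\beta,6\beta),&\qquad r(x_0)&\in-\varepsilon\theta^{-2}\,T(B_*),\\ t(\xi_j)&\in(1,2)^p,& r(\xi_j)&\in\beta^{-1}T(B_j).\end{aligned}\tag{7}$$
These are disjoint bounded open sets of $(d+1)$-tuples. Let $\mathcal H$ be their union, and let $\sigma$ be the convex hull of a tuple in $\mathcal H_\beta$.

*The simplex $\sigma$ lies in $\Omega$.* Its vertices have norm at most $10d$. By (6), every point satisfies
$$|u|\ge0.9|t|,\qquad|v|\le0.1|t|+|r_v|,\qquad z\le0.1\sqrt\varepsilon\,|t|+r_z.$$
It is therefore enough to check, on $\sigma$, that
$$r_z+6|r_v|^2\le(C_1-1)\varepsilon+|t|^2/4.\tag{8}$$
Consider a point of $\sigma$ with total barycentric weight $\lambda$ on the $\xi_j$. Then
$$|r_v|\le\frac{2\theta\lambda}\beta+\frac\varepsilon\theta,\qquad r_z\le2M\varepsilon-\frac{M\theta^2\lambda}{2\beta},\qquad t_p\ge\lambda-6\beta.$$
As $\varepsilon/\theta\le\sqrt\varepsilon$, the left side of (8) is at most
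$$(2M+12)\varepsilon+48(\theta\lambda/\beta)^2-600\,\theta^2\lambda/\beta.$$
If $\lambda\le12\beta$, the sum of the last two terms is nonpositive. If $\lambda>12\beta$, then $|t|^2/4\ge\lambda^2/16\ge48(\theta\lambda/\beta)^2$ by (3). This proves (8).

*The simplex $\sigma$ contains a ball around $o$.* By (5) and (7), $r(x_0)+\sum_j\mu_j'r(\xi_j)=0$ with $\mu_j'=\mu_j\beta\varepsilon/\theta^2$. Here $\mu'_j\ge c\beta\varepsilon$ and $\sum_j\mu_j'\le2\beta$. All the coordinates of $t(x_0)+\sum_j\mu_j't(\xi_j)$ thus lie in $[-6,-\beta]$, and
$$x_0+\sum_j\mu_j'\xi_j+\sum_{i=1}^p\lambda_ix_i=0\qquad\text{with }\beta\le\lambda_i\le6.$$
So $0\in\sigma$, with all barycentric coordinates at least $c\beta\varepsilon\ge cn^{-3}$. The simplex spanned by $0,x_1,\dots,x_p,\xi_0,\dots,\xi_q$ lies in $\sigma$ and has volume at least $c\theta^{q+2}\beta^{-q-1}=c/n$. Since $\sigma$ is bounded, its altitudes are at least $c/n$. Hence it contains the ball of radius $cn^{-4}$ around $o$.

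*The mass of $\mathcal H$.* Each of $x_1,\dots,x_p$ ranges over a set of mass $\asymp N$. Given these points and $\beta$, each $\xi_j$ ranges over a set of mass $\asymp n\theta^{q+2}\beta^{-q-1}=1$. We have $|u_0|\asymp\beta$ if $p=1$ and $|u_0|\asymp1$ otherwise, so $x_0$ ranges over a set of mass
$$\asymp n\beta^{1+2a}(\varepsilon/\theta^2)^{q+1}\theta^{q+2}=\Lambda_\beta/N^p.$$
Thus $\mathcal H$ has mass $\asymp\Lambda$.

*The sections of $\mathcal H$.* Fix any nonempty subset of the $d+1$ points. We claim that the completions to a tuple of $\mathcal H$ have mass at most $C$. Once $x_0,\dots,x_p$ are known, $\beta$ is determined and the free $\xi_j$ contribute a bounded factor. It remains to bound the mass of the free $x_i$. If there is at least one, we are in one of four cases.

1. *$x_0$ is free and some other $x_i$ is fixed.* The previous computation gives at most $C\Lambda/N$.

2. *All the $x_i$ are free.* Then some $\xi_j$ is fixed. Given $\beta$, $x_1,\dots,x_{p-1}$ and $u_p$, the condition on $r(\xi_j)$ confines $(v_p,z_p)$ to a set of volume at most $C/n$, because $t_p(\xi_j)>1$. So $x_p$ contributes $C$ instead of $CN$, and the total is at most $C\Lambda/N$.

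3. *$x_0$ is fixed and some $x_i$ with $1\le i<p$ is free.* Here $a=0$. Fix $\beta$ and the other $x_k$. By (7), $u_i$ lies within $C\beta$ of the linear span of the $p-1$ vectors $u_k$, $k\in\{0,\dots,p-1\}\setminus\{i\}$. Given $u_i$, the condition on $r(x_0)$ confines $(v_i,z_i)$ to a set of volume at most $C\varepsilon^{q+1}\theta^{-q}$. So $x_i$ contributes at most $C\Lambda_\beta/N^p$, and the total is at most $C\Lambda/N$.

4. *Only $x_p$ is free.* Given $u_p$, the scale $\beta$ is determined. Since $|t_p(x_0)|>5\beta$, the condition on $r(x_0)$ confines $(v_p,z_p)$ to a set of volume at most $C\beta^{-q-1}(\varepsilon/\theta^2)^{q+1}\theta^{q+2}\le C/n$. The mass is at most $C$.

Since $\Lambda$ is at most a power of $\ln n$, we have $\Lambda/N\to0$, and the claim follows. By Lemma 5, $\Pi^-$ contains a tuple of $\mathcal H$ with probability at least $1-e^{-c\Lambda}$. ∎

#### 4.1.3. Second part: what a close simplex must contain

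Let $o\in\partial S$ with $|o|\le1/10$, and work in its frame. A simplex $\sigma$ with vertices in $S$ is *close to $o$* if it contains a point $o'$ with $|o'|\le\varepsilon$ and
$$z\le\varepsilon+3|u|^2-|v|^2\qquad\text{on }\sigma\cap\{|x|\le1\}.\tag{9}$$
We show that the vertices of such a simplex include one of a few configurations, which we call witnesses. Let $A$ be a large constant.

For $p\ge1$ and a power of two $\beta\in[\beta_*/2,A]$, a *$\beta$-face* is a tuple of $p+1$ points whose convex hull is the graph of an affine map $\varphi=(\varphi_v,\varphi_z)$ over a $p$-simplex $\Delta\subset\mathbb R^p$, where
$$0\in\Delta,\qquad\operatorname{dist}(0,\partial\Delta)\le3\beta,\qquad\|D\varphi_v\|\le A,\qquad\|D\varphi_z\|\le A\sqrt\varepsilon,$$
$$w:=|\varphi_v(0)|\le A\sqrt\varepsilon,\qquad|\varphi_z(0)|\le A\varepsilon.$$
The *residual* of a point $x=(u,v,z)$ relative to this face is $r(x)=(v,z)-\varphi(u)$.

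For $p\ge1$, a *witness* for $o$ is a tuple of points of $S$ of one of three types.

- **Type I.** At most $p$ points, all with $|z|\le A\sqrt\varepsilon$, whose convex hull meets $\{|u|,|v|\le A\beta_*,\ |z|\le A\beta_*\sqrt\varepsilon\}$.
- **Type II.** A $\beta$-face with $w\le\varepsilon/\theta_\beta$.
- **Type III.** A $\beta$-face with $w>\varepsilon/\theta_\beta$, together with a further point $\xi$ such that
$$|r_v(\xi)|\le\frac{A\varepsilon}{w\beta},\qquad|r_z(\xi)|\le\frac{A\varepsilon^2}{w^2\beta}.$$

For $p=0$, a witness is a single point of $S$ with $|v|\le A\sqrt\varepsilon$ and $|z|\le A\varepsilon$.

**Lemma 2.** *If $A$ is large enough, the vertices of any simplex close to $o$ contain a witness for $o$.*

*Proof.* Put $\mathcal C_K=\{|u|,|v|\le K\sqrt\varepsilon,\ |z|\le K\varepsilon\}$. We first note that
$$x\in\mathcal C_K,\quad x\pm h\in\sigma,\quad|h_u|\le\sqrt\varepsilon\quad\Longrightarrow\quad h\in\mathcal C_{K'},\tag{10}$$
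with $K'$ depending only on $K$. Indeed, if $|h|\le1/2$, then (9) at $x+h$ and $x-h$ gives $|h_z|\le C\varepsilon$, and then $|h_v|\le C\sqrt\varepsilon$. If $|h|>1/2$, the same argument applied to $h/(2|h|)$ gives a contradiction.

Let $x^*$ be an extreme point of the slice $\sigma\cap\{u=u(o')\}$ at which $z$ is maximal. On the segment $[o',x^*]$, as long as it stays in the unit ball, (9) gives $-\varepsilon\le z\le2\varepsilon-|v|^2$. So the segment never leaves that ball, and $x^*\in\mathcal C_2$. If $p=0$, then $x^*$ is a vertex of $\sigma$ and we are done.

Let $p\ge1$, and let $\tau$ be the face of $\sigma$ containing $x^*$ in its relative interior. Since $x^*$ is extreme in the slice, the projection $u$ is injective on $\tau$. Hence $\dim\tau\le p$. If $\tau$ is a vertex, it is a witness of type I. Otherwise let $b$ be the distance from $u(x^*)$ to the relative boundary of $u(\tau)$.

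If $b\ge\sqrt\varepsilon$, then (10) shows that every vector $h$ parallel to $\tau$ satisfies
$$|h_v|\le C|h_u|,\qquad|h_z|\le C\sqrt\varepsilon\,|h_u|.\tag{11}$$
In particular the vertices of $\tau$ satisfy $|z|\le C\sqrt\varepsilon$.

If $b<\sqrt\varepsilon$, choose $h$ with $|h_u|=b$ and $x^*+h$ in the relative boundary of $\tau$. Then $x^*-h\in\tau$ too. By (10), $x^*+h$ lies in some $\mathcal C_K$, and it is in the relative interior of a smaller face. We repeat the argument with this point and this face.

After at most $p$ repetitions we reach a vertex or a face satisfying (11), and it meets some $\mathcal C_K$. If its dimension is less than $p$, its vertices form a witness of type I.

Otherwise no repetition occurred, so $\dim\tau=p$ and $b\ge\sqrt\varepsilon$. If $b\le\beta_*$, then by (11) the facet of $\tau$ realising the distance $b$ gives a witness of type I.

Assume then that $b>\beta_*$, and take the power of two $\beta$ with $\beta\le b<2\beta$. Since $|u(x^*)|\le\varepsilon$, (11) shows that the vertices of $\tau$ form a $\beta$-face. If $w\le\varepsilon/\theta_\beta$, it is a witness of type II.

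Suppose finally that $w>\varepsilon/\theta_\beta$. Then $w/\varepsilon\to\infty$ uniformly in $\beta$. As $r(o')=-\varphi(0)+O(\varepsilon)$, we have $|r_v(o')|\ge w/2$ and $|r_z(o')|\le C\varepsilon$. The convex function $r_z+\ell|r_v|$ is therefore positive at $o'$ for $\ell=C'\varepsilon/w$, with $C'$ a large constant. It is then positive at some vertex $\xi$ of $\sigma$, and $\xi\notin\tau$ because $r$ vanishes on $\tau$.

Let $\lambda=c_0\beta$, with $c_0$ a small constant, and $h=(0,\lambda r(\xi))$. We can write $x^*+h=\lambda\xi+(1-\lambda)x'$, where $x'$ is the point of the affine hull of $\tau$ with
$$u(x')=u(x^*)+\frac\lambda{1-\lambda}\big(u(x^*)-u(\xi)\big).$$
Both $\xi$ and $r(\xi)$ are bounded. So, for $c_0$ small, $x'\in\tau$ and $|x^*+h|\le1$. Applying (9) at $x^*+h\in\sigma$, and using the choice of $\xi$, we obtain
$$-\ell|h_v|<h_z\le C\varepsilon-|h_v|^2/2.$$
Since $w\le C\sqrt\varepsilon$, we have $\ell\ge c\sqrt\varepsilon$. It follows that $|h_v|\le C\ell$ and $|h_z|\le C\ell^2$. Dividing by $\lambda$ shows that $(\tau,\xi)$ is a witness of type III. ∎

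**Lemma 3.** *The witnesses for $o$ have total mass at most $C\Lambda$ for the products of the intensity $2nf$. Moreover, there is a constant $\zeta>0$ such that all their points lie in the slab $\{|z|\le n^{-2\zeta}\}$ of the frame of $o$.*

*Proof.* For $p=0$, a witness has depth at most $C\varepsilon$ and lies in a set of volume $C\varepsilon^{(d+1)/2}$, which gives the result. Let $p\ge1$.

Consider witnesses of type I with $k+1\le p$ points. After dividing $z$ by $\sqrt\varepsilon$, the points lie in a bounded set, the intensity is at most $CN$, and some convex combination of the points has norm at most $C\beta_*$. The point of largest weight is then within $C\beta_*$ of the linear span of the $k$ others. The mass is thus at most
$$CN^{k+1}\beta_*^{d-k}\le CN^p\beta_*^{q+2}.$$
If $p=1$, the single point has depth at most $C\beta_*^2$ by (2), which gives a further factor $\beta_*^{2\alpha}$. In both cases the mass is at most $C\Lambda_{\beta_*}\le C\Lambda$.

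Next consider the $\beta$-faces with $w\le w'$, for a given $w'>0$. Their vertices satisfy $|z|\le C\sqrt\varepsilon$. A facet of $\Delta$ passes within $3\beta$ of $0$, so one of the projections $u_i$ is within $C\beta$ of the linear span of $p-1$ others. Hence $(u_0,\dots,u_p)$ ranges over a set of volume at most $C\beta$.

Given the $u_i$, the vector $\varphi(0)$ is a fixed convex combination of the $(v_i,z_i)$. Given the others, the one of largest weight lies in a set of volume at most $C(w')^q\varepsilon$. If $p=1$, one vertex has $|u|,|v|\le C\beta$ and $|z|\le C\beta^2$, so that $f\le C\beta^{2\alpha}$ there. These faces therefore have mass at most
$$CN^pn\beta^{1+2a}(w')^q\varepsilon=C\Lambda_\beta\,(w'\theta_\beta/\varepsilon)^q.\tag{12}$$
For type II this is $C\Lambda_\beta$. For type III with $2^j<w\theta_\beta/\varepsilon\le2^{j+1}$, $j\ge0$, the point $\xi$ ranges over a set of mass at most
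$$Cn(\varepsilon/w)^{q+2}\beta^{-q-1}\le C2^{-j(q+2)}.$$
With (12), type III has mass at most $C\Lambda_\beta\sum_j2^{-2j}$. Summing over $\beta$ gives $C\Lambda$, since only boundedly many of the scales lie outside $[\beta_*,1]$.

Finally, the points of a witness satisfy $|z|\le C\sqrt\varepsilon$, except for $\xi$. For that point,
$$|z|\le C\sqrt\varepsilon+C\theta_\beta^2/\beta\le C\sqrt\varepsilon+Cn^{-2/(q+2)}.\qquad∎$$

The slabs of different boundary points overlap little. Put $\eta=n^{-\zeta}$. Let $G$ be the set of points $(y_0,g(y_0))$ with $y_0\in\eta\mathbb Z^{d-1}\cap[-c,c]^{d-1}$, where $c$ is small enough that they all have norm at most $1/10$.

**Lemma 4.** *Each point of $\mathbb R^d$ lies in the slabs of at most $C\eta|G|$ points of $G$.*

*Proof.* A fixed point $(y,z)$ lies in the slab of $(y_0,g(y_0))$ when $|F(y_0)|\le\eta^2$, where
$$F(y_0)=z-g(y_0)-\nabla g(y_0)\cdot(y-y_0),\qquad\nabla F(y_0)=D^2g(y_0)(y_0-y).$$
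On a line parallel to the $i$-th axis, the set where the $i$-th coordinate of $y_0-y$ is largest in absolute value is a union of two half-lines. On each of them, within the cube, (1) shows that $F$ is monotone and $|\partial_iF|\ge3|(y_0-y)_i|$. At two points at distance at least $2\eta$, the values of $F$ thus differ by at least $6\eta^2$. So each half-line carries at most two grid points with $|F|\le\eta^2$. There are at most $C\eta|G|$ axis-parallel grid lines. ∎

#### 4.1.4. Conclusions

*For Theorem 1(a).* Cover $\partial S\cap\overline W$ by finitely many neighbourhoods $\{|x|<1/20\}$ of the kind built in Section 4.1.1. The rest of $S\cap\overline W$ is a compact subset of the interior of $S$. It lies in $I_n$ as soon as each of finitely many fixed small balls contains an observation, hence with probability $1-O(e^{-cn})$.

In each coordinate system take $\varepsilon=K\varepsilon_n$, and apply Lemma 1 to an $n^{-5}$-net of the set $\{|o|\le1/10,\ \operatorname{dep}(o)\ge C_1\varepsilon\}$, with $O(n^{5d})$ points. By (4), for $K$ large this whole set lies in $I_n$ with probability $1-O(n^{-2})$. By the Borel–Cantelli lemma this holds e.a.s.

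Since $I_n\subset S$, we get $d_W(I_n,S)\le C\varepsilon_n$, and $\partial I_n\cap W$ lies within $C\varepsilon_n$ of $\partial S$. Conversely, the vertical segment of length $C_1\varepsilon$ below a point of $\partial S\cap W$ ends in $I_n$, and so meets $\partial I_n$.

*For Theorem 1(b).* Take $\varepsilon=c_1\varepsilon_n$. By (4) and Lemma 3, for $c_1$ small the witnesses for any $o\in G$ have mass at most $(\zeta/2)\ln n$. Let $E_o$ be the event that $\Pi^+$ contains a witness for $o$. Lemma 6 gives $\mathbb P(E_o)\le1-n^{-\zeta/2}$. This event depends only on the points in the slab of $o$, so Lemmas 4 and 7 give
$$\mathbb P\Big(\bigcap_{o\in G}E_o\Big)\le\big(1-n^{-\zeta/2}\big)^{1/(C\eta)}\le\exp(-cn^{\zeta/2}).$$
Hence, e.a.s., some $o\in G$ has no witness in $\mathcal X_n$. By Lemma 2, no sample simplex is close to this $o$.

Now suppose that $P\in\mathcal P_n$ satisfies $d_W(P,S)\le c_2\varepsilon$, with $c_2$ a small constant. One of its simplices contains a point within $\varepsilon$ of $o$. That simplex satisfies (9), by (2) and because $g$ is Lipschitz. It is therefore close to $o$, a contradiction. ∎

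*For Theorem 2.* Take $\varepsilon=\bar\varepsilon_n$, so that $\Lambda\asymp1$. Let $x$ lie vertically below a boundary point $o$ with $|o|\le1/10$, at depth at most $\varepsilon$. If $x\in I_n$, then some sample simplex is close to $o$. By Lemmas 2, 3 and 6, $\mathbb P(x\notin I_n)\ge c$. Integrating over $x$ gives the lower bound.

For the upper bound we use the covering from the proof of Theorem 1(a). At a point $x$ of depth $t\ge C_1\bar\varepsilon_n$, apply Lemma 1 with $\varepsilon=\min(t/C_1,K\varepsilon_n)$. For $K$ large, (4) gives
$$\mathbb P(x\notin I_n)\le C\exp\big(-c(t/\bar\varepsilon_n)^\nu\big)+Cn^{-2}.$$
The integral of this bound is $O(\bar\varepsilon_n)$, because $\gamma<2$. The points of smaller depth have volume $O(\bar\varepsilon_n)$. ∎

*For Theorem 3.* We return to the coordinates of the statement and first estimate $g$. Divide $[-1,1]^{d-1}$ into cubic cells of side $b\asymp\delta_n^{1/s}$. Over each cell, the layer $\{g-b^s\le z\le g\}$ has probability at least $cb^{d-1+s(1+\alpha)}$, where $c$ depends only on $(d,s,L,\alpha,f_0)$. Choose the constant in $b$ so that this is at least $3\ln n/n$. Then, e.a.s., every layer contains an observation.

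Fix a sequence that is dense in $\Sigma(s,L)$ for the uniform norm. Let $\hat g$ be its first member such that, among the observations in $[-1,1]^d$,

- all satisfy $z\le\hat g(y)+b^s$;
- over every cell, at least one satisfies $z\ge\hat g(y)-2b^s$.

When all the layers are occupied, any member within $b^s$ of $g$ qualifies, so $\hat g$ exists. Moreover, $\psi=\hat g-g$ is then at least $-2b^s$ somewhere in each cell, and at most $2b^s$ somewhere in each cell.

On a cubic block of $J^{d-1}$ cells, $\psi$ differs from a Taylor polynomial $\pi$ of degree less than $s$ by at most $C(Jb)^s$. Let $\|\pi\|$ be the maximum of $|\pi|$ on the block. By Markov's inequality for polynomials, the oscillation of $\pi$ on one cell is at most $\|\pi\|/2$ if $J=J(d,s)$ is large. Looking at the cell where $|\pi|$ is maximal gives $\|\pi\|/2\le2b^s+C(Jb)^s$. Therefore $|\hat g-g|\le C_2b^s$ on $[-1,1]^{d-1}$, with $C_2=C_2(d,s,L)$.

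Let $\widehat P_n$ be the union of the sample simplices $\sigma$ with
$$\sigma\cap[-1,1]^d\subset\{z\le\hat g(y)+C_2b^s\},$$
and put $\widehat P_n=\mathcal X_n$ if $\hat g$ does not exist or this union is empty. Then, e.a.s., $I_n\subset\widehat P_n$, and $\widehat P_n\cap W$ lies within $2C_2b^s$ of $S$. Theorem 1(a) concludes the proof. ∎

### 4.2. Useful lemmas

The following are forms, for Poisson processes, of the inequalities of Janson, Harris and Finner. Here $\mu$ is a finite measure on $\mathbb R^d$ with bounded density.

**Lemma 5.** *Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes of intensity $\mu$, and let $\mathcal H\subset(\mathbb R^d)^k$ be bounded and open. Suppose that every section of $\mathcal H$ obtained by fixing a nonempty proper subset of the $k$ points has product measure at most $K$, where $K\ge1$. Then*
$$\mathbb P\big((\Pi_1\times\dots\times\Pi_k)\cap\mathcal H=\emptyset\big)\le\exp\big(-\mu^{\otimes k}(\mathcal H)/(2^kK)\big).$$

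*Proof.* Partition $\mathbb R^d$ into small cubes. The events that $\Pi_i$ meets a cube $Q$ are independent, with probabilities $1-e^{-\mu(Q)}\le\mu(Q)$. For each product $e=Q_1\times\dots\times Q_k\subset\mathcal H$, let $Y_e$ indicate that $\Pi_i$ meets $Q_i$ for all $i$, and put $Y=\sum_eY_e$.

Janson's inequality [10, Theorem 2.18] states that $\mathbb P(Y=0)\le\exp(-(\mathbb EY)^2/\bar\Delta)$. Here $\bar\Delta$ is the sum of $\mathbb EY_eY_{e'}$ over the ordered pairs that have the same cube in at least one position, including $e=e'$. Grouping the $e'$ according to the positions shared with $e$, the hypothesis gives $\bar\Delta\le2^kK\,\mathbb EY$. As the side of the cubes tends to zero, $\mathbb EY\to\mu^{\otimes k}(\mathcal H)$. ∎

**Lemma 6.** *Let $\mathcal G_k\subset(\mathbb R^d)^k$, $1\le k\le d+1$, be Borel sets. Call a configuration free if no tuple of its distinct points belongs to any $\mathcal G_k$. A Poisson process of intensity $\mu$ is free with probability at least $\exp(-\sum_k\mu^{\otimes k}(\mathcal G_k))$.*

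*Proof.* Let $\Pi_t$ have intensity $t\mu$, and put $\phi(t)=\mathbb P(\Pi_t\text{ is free})$. The perturbation formula [12, Chapter 19] gives
$$-\phi'(t)=\int\mathbb P\big(\Pi_t\text{ is free and }\Pi_t\cup\{x\}\text{ is not}\big)\,\mu(dx).$$
On this event, $x$ completes $k-1$ points of $\Pi_t$ to a tuple of some $\mathcal G_k$, in one of $k$ positions. Apply the Mecke formula [12, Chapter 4] to these $k-1$ points. Since subsets of a free configuration are free, we obtain
$$-\phi'(t)\le\phi(t)\sum_kkt^{k-1}\mu^{\otimes k}(\mathcal G_k).$$
It remains to integrate over $[0,1]$. ∎

**Lemma 7.** *Let $\Pi$ be a Poisson process, and let $U_1,\dots,U_m$ be Borel sets such that no point lies in more than $K$ of them. If each event $E_i$ depends only on $\Pi\cap U_i$, then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/K}$.*

*Proof.* Finner's inequality [7] gives this bound for events determined by subfamilies of a finite family of independent variables, provided no variable is used more than $K$ times. Apply it to the restrictions of $\Pi$ to the atoms of the partition generated by the $U_i$. ∎

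## 5. Conclusion and perspective

Under (H), the convex part of the boundary prevents any union of sample simplices from improving the global rate of [2]. At nondegenerate points with a concave direction, the same class of sets is polynomially more accurate, and Theorem 1 gives the exact order.

Several questions remain. We have not treated points where a principal curvature vanishes, nor the existence of limiting constants. The estimator of Theorem 3 requires the smoothness class to be known and examines of the order of $n^{d+1}$ simplices, so an adaptive and cheaper rule would be useful. Finally, our construction uses edges of length of order one, whereas those of [2] are short. It would be interesting to know the best rate under an intermediate bound on the edge length.
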